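\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{lmma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gen}{gen}

\title{\large\textbf{A Short Proof of Generalization for Variational Quantum Algorithms\\ with Guiding States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational quantum algorithm can be trained to predict ground-state properties for a whole family of Hamiltonians. Nguyen and Kieferov\'a bounded the generalization error of such an algorithm, supplied with guiding states, by comparing its training trajectory with that of a kernel model. We give a short proof of their theorem that does not examine the trajectory. The model is an average of local terms, each term is a trigonometric polynomial in the few angles of its light cone, and such a polynomial is controlled by its values on a grid. With $M$ samples and confidence $1-\gamma$, this gives generalization error $\Ot(\sqrt{\ln(1/\gamma)/M})$ for all parameter values at once. That is one of the three terms in the original bound. The other two can be deleted, along with the hypotheses on the kernel, the learning rate and the initialization.
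\end{abstract}

\section*{Introduction}

Many questions in physics and chemistry concern a family of Hamiltonians $H(x)$, and solving every member separately is expensive. Learning algorithms solve a few members and predict the ground-state properties of the rest~\cite{huang}. For classical learners, the locality of the measured observable is known to make the required number of examples logarithmic in the system size, or even independent of it~\cite{lewis,wanner}.

Nguyen and Kieferov\'a~\cite{NK} proposed a quantum learner for this task. It applies a shallow variational circuit to a \emph{guiding state}, an approximation of the ground state, and is trained by gradient descent. Their main theorem bounds its generalization error. The argument builds on quantum lazy training~\cite{abedi}. It bounds the initial loss, controls the drift of the neural tangent kernel, compares the true and linearized dynamics, estimates the Rademacher complexity of the linearized trajectory in the eigenbasis of the kernel, and transfers that estimate back to the circuit.

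Other generalization bounds ignore the dynamics and count parameters. For $\xi$ trainable gates and $M$ samples, Caro et al.~\cite{caro} obtain $\mathcal O(\sqrt{\xi\log\xi/M})$; see also Ohno~\cite{ohno} for Pauli rotations. Here $\xi$ grows about linearly with the number of qubits, so these bounds do not give the theorem of~\cite{NK}. Light cones, which limit how many gates a local measurement can see, have been used to study barren plateaus~\cite{cerezo} and lazy training~\cite{abedi,girardi}, and to bound the Fisher rank in a PAC-Bayesian estimate~\cite{xu}. This suggests a question:
\begin{center}
\textit{Does the generalization theorem follow from light cones alone?}
\end{center}

We show that it does. The Rademacher complexity of an average is at most the average of the complexities, even when the terms share parameters. It is therefore enough to count the parameters in \emph{one} light cone. The result is a bound of the type in~\cite{caro}, with $\xi$ replaced by a polylogarithmic quantity.

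The ingredients are classical. The averaging inequality is a basic property of Rademacher complexity~\cite{BM}. The sinusoidal dependence on each angle underlies the parameter-shift rule~\cite{mitarai}. The reduction of a random trigonometric polynomial to finitely many points follows the method of Salem and Zygmund~\cite{SZ} and Kahane~\cite{kahane}. Our contribution is to observe that together they replace the entire dynamical argument and prove more.

\section*{Results}

\subsection*{Variational Quantum Algorithm with Guiding States}

We recall the setting of~\cite{NK}. Each $x\in\mathcal X$ specifies an $n$-qubit Hamiltonian with ground state $\rho(x)$, and a guiding state $\rho_0(x)$ with $\frac12\|\rho_0(x)-\rho(x)\|_1\le\delta$. The quantity to be predicted is $y(x)=\Tr[O\rho(x)]$, where
\[
O=\frac1K\sum_{\ell=1}^K O_\ell
\]
and each Hermitian term $O_\ell$ acts on at most $k$ qubits and has operator norm at most $1$. The model is
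\begin{equation}\label{eq:model}
f_{\bt}(x)=\frac1K\sum_{\ell=1}^K f^\ell_{\bt}(x),
\qquad
f^\ell_{\bt}(x)=\Tr\bigl[O_\ell\,U(\bt)\rho_0(x)U^\dagger(\bt)\bigr].
\end{equation}
Thus $y$, $f_{\bt}$ and $f^\ell_{\bt}$ take values in $[-1,1]$. The circuit $U(\bt)$ is an alternating layered ansatz.

\begin{defn}\label{def:ala}
Let $m$ be even and divide $n$. A circuit in $\mathrm{ALA}(n,m,p,L)$ has $L$ layers. Odd layers partition the line of qubits into consecutive blocks of size $m$. Even layers shift this partition by $m/2$, leaving a half-block at each end. A block consists of fixed gates and at most $p$ single-qubit rotations $e^{-i\theta_jG_j/2}$, where $G_j=G_j^\dagger$ and $G_j^2=I$. Each rotation has its own angle $\theta_j$.
\end{defn}

As in~\cite{NK}, we take $m,p,L=\mathcal O(\log n)$ and $k\le m$, and $\Ot$ suppresses factors polylogarithmic in $n$.

The training set $\mathcal S=\{(x_i,y(x_i))\}_{i=1}^M$ has independent inputs $x_i\sim\mathcal D$. The algorithm draws $\bt(0)\sim\mathcal N(\mathbf 0,\kappa^2I)$ and iterates
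\begin{equation}\label{eq:gd}
\bt(t+1)=\bt(t)-\eta\nabla L_{\mathcal S}(\bt(t)),
\qquad
L_{\mathcal S}(\bt)=\frac1{2M}\sum_{i=1}^M\bigl(f_{\bt}(x_i)-y(x_i)\bigr)^2 .
\end{equation}
The tangent kernel $K_{\bt}$ is the $M\times M$ matrix with entries $\frac1M\langle\nabla f_{\bt}(x_i),\nabla f_{\bt}(x_j)\rangle$. The eigenvalues of $K_{\bt(0)}$ are denoted $\lambda_j$, with extremes $\lambda_{\min}$ and $\lambda_{\max}$. The generalization error is
\[
\gen(\bt)=\Bigl|\,\E_{x\sim\mathcal D}|f_{\bt}(x)-y(x)|-\frac1M\sum_{i=1}^M|f_{\bt}(x_i)-y(x_i)|\,\Bigr| .
\]

\subsection*{Theoretical Guarantee}

The statement to be proved is the following.

\begin{thrm}[Generalization; Theorem 2 of~\cite{NK}]\label{thm:main}
Suppose that $\lambda_{\min}>0$, $0<\eta\le1/\lambda_{\max}$ and $\kappa=\Ot(\delta\sqrt\gamma/n)$. Fix $0<B_1<B_2$, and let $T$ be any iteration with
\begin{equation}\label{eq:stop}
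B_1\le\Tr\bigl[(I-\eta K_{\bt(0)})^T\bigr]\le B_2 .
\end{equation}
Then $T\le\ln(M/B_1)/(\eta\lambda_{\min})$, and with probability at least $1-\gamma$,
\begin{equation}\label{eq:main}
\gen(\bt(T))\le\Ot\left(\frac{B_2\delta}{\sqrt M}+\sqrt{\frac{\ln(1/\gamma)}{M}}+\frac n{K^3}\Bigl(\frac{\ln(M/B_1)}{\lambda_{\min}}\Bigr)^2\delta^2\right).
\end{equation}
\end{thrm}

The probability is over $\mathcal S$ and $\bt(0)$. In~\eqref{eq:main}, $\gamma$ is understood to be bounded away from $1$, as it is in~\cite{NK}, where $\ln(8/\gamma)$ is absorbed into $\ln(1/\gamma)$. We deduce Theorem~\ref{thm:main} from an explicit bound that holds for all parameters.

\begin{thrm}[Uniform generalization]\label{thm:uniform}
Let $s=kpL(L+1)/2$. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$ over $\mathcal S$,
\begin{equation}\label{eq:uniform}
\sup_{\bt}\,\gen(\bt)\le4\sqrt{\frac{2s\ln(14s)}{M}}+\sqrt{\frac{2\ln(4/\gamma)}{M}} .
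\end{equation}
\end{thrm}

Since $s=\mathcal O(\log^4n)$, the middle term of~\eqref{eq:main} already covers the right side of~\eqref{eq:uniform}. Generalization error $\alpha$ is reached with $\mathcal O\bigl((s\ln(2s)+\ln(1/\gamma))/\alpha^2\bigr)$ samples, whatever the spectrum of the kernel. For constant $k$, $p$ and $L$, this number does not depend on $n$.

Both theorems are proved in full in the Methods. The Supplementary Information is not needed for them, and treats two neighboring statements of~\cite{NK}. Note~1 proves the variant of~\eqref{eq:main} with no logarithmic factor on the middle term, which is the form reached in the supplement of~\cite{NK}. Note~2 recovers the convergence theorem of~\cite{NK} under a descent condition used in its proof, and shows that this condition cannot be omitted.

\section*{Discussion}

Theorem~\ref{thm:uniform} separates the roles of the circuit and the guiding state. Locality of the circuit keeps the test error close to the training error, for any input states, optimizer and stopping rule. The guiding state serves to make the training error small. Accurate prediction needs both, through the inequality
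\[
\E_{x\sim\mathcal D}|f_{\bt}(x)-y(x)|\le\sqrt{2L_{\mathcal S}(\bt)}+\gen(\bt).
\]

Working with all parameters at once also avoids a difficulty in the original argument. There, the Rademacher bound is applied to a class of gradient-descent iterates. That class depends on $\mathcal S$, whereas the bound requires a class chosen before $\mathcal S$ is drawn. The class of all models meets this requirement.

The geometry of the ansatz enters only through the number $s$. The same proof applies to any circuit of fixed gates and independently parameterized Pauli rotations in which each term of the observable sees at most $s$ angles. When the light cones cover the whole circuit, it reduces to the parameter-counting rate of~\cite{caro}.

\section*{Methods}

\subsection*{Notations and Rademacher Complexity}

Let $\sigma_1,\dots,\sigma_M$ be independent uniform signs. The Rademacher complexity of a bounded set $A\subseteq\mathbb R^M$ is
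\[
R(A)=\E_\sigma\sup_{a\in A}\frac1M\sum_{i=1}^M\sigma_ia_i .
\]
For a class $\mathcal G$ of functions on $\mathcal X$, put $\mathcal G\circ\mathcal S=\{(g(x_i))_{i=1}^M:g\in\mathcal G\}$. Our classes are continuously parameterized by $\bt$, so all suprema are measurable. We use three textbook facts from~\cite{SSBD}.

\begin{itemize}
\item \emph{Uniform deviation} (Theorem 26.5). Let $\mathcal G$ be a fixed class of functions into $[-1,1]$. With probability at least $1-\gamma$, every $g\in\mathcal G$ satisfies
\[
\E_{\mathcal D}\,g-\frac1M\sum_i g(x_i)\le2\,\E_{\mathcal S}R(\mathcal G\circ\mathcal S)+\sqrt{2\ln(2/\gamma)/M}.
\]
\item \emph{Contraction} (Lemma 26.9). If $\phi_1,\dots,\phi_M:\mathbb R\to\mathbb R$ are $1$-Lipschitz, then $R(\{(\phi_i(a_i))_i:a\in A\})\le R(A)$.
\item \emph{Massart's lemma} (Lemma 26.8). If $A=-A\subseteq[-1,1]^M$ is finite, then $R(A)\le\sqrt{2\ln|A|/M}$.
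\end{itemize}

\subsection*{Light Cones and Grids}

Call a real trigonometric polynomial \emph{sinusoidal} if, as a function of any one angle $\theta_j$ with the others fixed, it has the form $c_0+c_1\cos\theta_j+c_2\sin\theta_j$. Linear combinations of sinusoidal functions are sinusoidal. The first lemma contains the usual light-cone count; compare~\cite{cerezo} and~\cite[Lemma 1]{NK}.

\begin{lmma}\label{lem:cone}
Each $f^\ell_{\bt}(x)$ is a sinusoidal function of at most $s$ of the angles. This set of angles, the light cone of $O_\ell$, does not depend on $x$.
\end{lmma}

\begin{proof}
For a qubit in the support of $O_\ell$, mark the block of the last layer that contains it. Going backwards, mark each block that meets a marked block of the following layer. A run of $r$ consecutive blocks meets a run of at most $r+1$ blocks in the layer before, so at most $1+2+\dots+L$ blocks are marked. Do this for all qubits in the support. Unmarked blocks cancel in $U^\dagger O_\ell U$, and the marked blocks contain at most $kpL(L+1)/2=s$ angles.

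The angle $\theta_j$ enters $U$ only through the factor $\cos(\theta_j/2)I-i\sin(\theta_j/2)G_j$. Hence $f^\ell_{\bt}(x)$ is a quadratic form in $\cos(\theta_j/2)$ and $\sin(\theta_j/2)$, which has the required form.
\end{proof}

\begin{lmma}\label{lem:grid}
Let $\Gamma=\{2\pi r/(7s):r=0,\dots,7s-1\}^s$. Every sinusoidal $Z:\mathbb R^s\to\mathbb R$ satisfies $\sup|Z|\le2\max_\Gamma|Z|$.
\end{lmma}

\begin{proof}
As $\theta_j$ alone varies, the maximum of $|Z|$ is $|c_0|+\sqrt{c_1^2+c_2^2}$ and that of $|\partial_jZ|$ is $\sqrt{c_1^2+c_2^2}$. So $|\partial_jZ|\le\sup|Z|$ everywhere. Modulo $2\pi$, any point can be moved to $\Gamma$ by changing each of its $s$ coordinates by at most $\pi/(7s)$. Therefore $\sup|Z|\le\max_\Gamma|Z|+\frac\pi7\sup|Z|$, and $\pi/7<1/2$.
\end{proof}

\subsection*{Proof of Generalization}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\mathcal F$ be the class of all models $f_{\bt}$. Fix a sample and put $Z_\ell(\bt)=\frac1M\sum_i\sigma_if^\ell_{\bt}(x_i)$. By Lemma~\ref{lem:cone}, we may regard $Z_\ell$ as a sinusoidal function on $\mathbb R^s$. Maximizing each term of~\eqref{eq:model} separately and applying Lemma~\ref{lem:grid} gives
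\begin{equation}\label{eq:rad}
R(\mathcal F\circ\mathcal S)
\le\frac1K\sum_{\ell=1}^K\E_\sigma\sup|Z_\ell|
\le\frac2K\sum_{\ell=1}^K\E_\sigma\max_\Gamma|Z_\ell|
\le2\sqrt{\frac{2s\ln(14s)}{M}} .
\end{equation}
The last step is Massart's lemma for the vectors $\pm(f^\ell_{\bt}(x_i))_i$ at the grid points, of which there are at most $2(7s)^s\le(14s)^s$.

Now consider the two classes $\mathcal G_\pm=\{\pm(|f-y|-1):f\in\mathcal F\}$, whose members take values in $[-1,1]$. The maps $z\mapsto\pm(|z-y(x_i)|-1)$ are $1$-Lipschitz. By contraction, the bound~\eqref{eq:rad} also holds for $R(\mathcal G_\pm\circ\mathcal S)$, for every sample. Applying the uniform deviation bound to each class with failure probability $\gamma/2$ gives~\eqref{eq:uniform}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As in~\cite{NK}, the bound on $T$ follows from
\[
B_1\le\sum_j(1-\eta\lambda_j)^T\le Me^{-\eta\lambda_{\min}T}.
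\]
Inequality~\eqref{eq:uniform} covers $\bt(T)$, however that point depends on $\mathcal S$ and $\bt(0)$. Since $s=\mathcal O(\log^4n)$, it gives $\gen(\bt(T))\le\Ot(\sqrt{\ln(1/\gamma)/M})$. The other two terms of~\eqref{eq:main} are nonnegative.
\end{proof}

\begin{thebibliography}{99}
\bibitem{huang} H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill. Provably efficient machine learning for quantum many-body problems. \emph{Science} \textbf{377}, eabk3333 (2022).
\bibitem{lewis} L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng and J. Preskill. Improved machine learning algorithm for predicting ground state properties. arXiv:2301.13169 (2023).
\bibitem{wanner} M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi and A. Gheorghiu. Predicting ground state properties: constant sample complexity and deep learning algorithms. arXiv:2405.18489 (2024).
\bibitem{NK} T. Nguyen and M. Kieferov\'a. Theoretical guarantees of variational quantum algorithm with guiding states. arXiv:2510.06764 (2025).
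\bibitem{abedi} E. Abedi, S. Beigi and L. Taghavi. Quantum lazy training. \emph{Quantum} \textbf{7}, 989 (2023).
\bibitem{caro} M. C. Caro, H.-Y. Huang, M. Cerezo, K. Sharma, A. Sornborger, L. Cincio and P. J. Coles. Generalization in quantum machine learning from few training data. \emph{Nat. Commun.} \textbf{13}, 4919 (2022).
\bibitem{ohno} H. Ohno. Rademacher complexity bounds for parameterized quantum circuits generated by Pauli strings. arXiv:2605.29546 (2026).
\bibitem{cerezo} M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles. Cost function dependent barren plateaus in shallow parametrized quantum circuits. \emph{Nat. Commun.} \textbf{12}, 1791 (2021).
\bibitem{girardi} F. Girardi and G. De Palma. Trained quantum neural networks are Gaussian processes. arXiv:2402.08726 (2024).
\bibitem{xu} J. Xu, D. Zeng, J. Paisley and Q. Zhao. Beyond parameter count: a PAC-Bayesian view of Fisher complexity and generalization in quantum policies and value functions. arXiv:2607.06230 (2026).
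\bibitem{BM} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} \textbf{3}, 463--482 (2002).
\bibitem{mitarai} K. Mitarai, M. Negoro, M. Kitagawa and K. Fujii. Quantum circuit learning. \emph{Phys. Rev. A} \textbf{98}, 032309 (2018).
\bibitem{SZ} R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} \textbf{91}, 245--301 (1954).
\bibitem{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd ed., Chapter 6. Cambridge University Press (1985).
\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press (2014).
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? arXiv:1812.10004 (2018).
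\bibitem{JLT} Z. Ji, J. D. Li and M. Telgarsky. Early-stopped neural networks are consistent. arXiv:2106.05932 (2021).
\end{thebibliography}

\clearpage
\setcounter{thrm}{0}\setcounter{lmma}{0}\setcounter{equation}{0}
\renewcommand{\thethrm}{SI.\arabic{thrm}}
\renewcommand{\thelmma}{SI.\arabic{lmma}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\Large\textbf{Supplementary Information}
\end{center}

Theorems~\ref{thm:main} and~\ref{thm:uniform} use nothing from these notes. Throughout, $\lambda_{\min}>0$, $0<\eta\le1/\lambda_{\max}$ and $\kappa=\Ot(\delta\sqrt\gamma/n)$. We also adopt three conditions on which Supplementary Notes 1 and 2 of~\cite{NK} rely.
\begin{enumerate}
\item $U(\mathbf 0)=I$.
\item Every $O_\ell$ has nonempty support, and every angle lies in at most $d=\Ot(1)$ light cones.
\item The first and second partial derivatives of each $f^\ell_{\bt}(x)$ are bounded in absolute value by a constant $c\ge1$.
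\end{enumerate}
For the gates of Definition~\ref{def:ala}, the proof of Lemma~\ref{lem:grid} gives $c=1$. The sinusoidal form is not otherwise needed below.

\section*{Supplementary Note 1: The Middle Term without Logarithmic Factors}

Put $a=c^2sd/K$, and let $\xi=\Ot(n)$ be the number of angles. If $\theta_j$ lies in $d_j\le d$ light cones, then $|\partial_jf_{\bt}|\le cd_j/K$ and $\sum_jd_j\le sK$. Each row of the Hessian has absolute sum at most $csd/K$. Also $K\le d\xi$. Hence
\begin{equation}\label{eq:a}
\|\nabla f_{\bt}(x)\|^2\le a,\qquad\|\nabla^2f_{\bt}(x)\|\le a,\qquad a^2=\Ot(n/K^3).
\end{equation}
Estimates of this kind appear in~\cite{abedi,girardi}. By Markov's inequality, $\|\bt(0)\|^2\le\xi\kappa^2/\gamma$ with probability at least $1-\gamma$. We work on this event from now on. Since $|f_{\mathbf 0}-y|\le2\delta$,
\[
\sup_x|f_{\bt(0)}(x)-y(x)|\le\varepsilon:=\min\bigl\{2,\;2\delta+\kappa\sqrt{a\xi/\gamma}\bigr\}=\Ot(\delta).
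\]

Let $r(\bt)=M^{-1/2}(f_{\bt}(x_i)-y(x_i))_i$, let $J(\bt)$ be its Jacobian, and write $r_t,J_t$ for their values at $\bt(t)$. Then $L_{\mathcal S}=\frac12\|r\|^2$, $K_{\bt}=JJ^\top$ and $\bt(t+1)=\bt(t)-\eta J_t^\top r_t$. By~\eqref{eq:a}, $\|J\|^2\le\Tr K_{\bt}\le a$, and $J$ is $a$-Lipschitz.

Gradient descent is known to stay near its starting point in such settings~\cite{OS}. We prove what we need by tracking the squared distance to a reference point, as in~\cite{JLT}. The guiding state allows us to take $\bt(0)$ itself as that point.

\begin{lmma}\label{lem:stay}
If $a\eta T\varepsilon\le1/10$, then $\|\bt(t)-\bt(0)\|^2\le4\eta t\varepsilon^2$ for all $t\le T$.
\end{lmma}

\begin{proof}
The claim holds at $t=0$. Assume it at some $t<T$, and put $v=\bt(t)-\bt(0)$ and $w=r_t-J_tv$. The Lipschitz bound and Taylor's theorem at $\bt(t)$ give
\[
\sqrt\eta\,\|J_t\|\le1+a\sqrt\eta\,\|v\|\le\tfrac65,
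\qquad
\|w\|\le\|r_0\|+\tfrac a2\|v\|^2\le\tfrac65\varepsilon .
\]
In particular $\eta\|J_t\|^2\le3/2$, so
\begin{align*}
\|v-\eta J_t^\top r_t\|^2-\|v\|^2
&=-2\eta\langle r_t,r_t-w\rangle+\eta^2\|J_t^\top r_t\|^2\\
&\le\eta\bigl(2\langle r_t,w\rangle-\tfrac12\|r_t\|^2\bigr)
\le2\eta\|w\|^2\le4\eta\varepsilon^2 .\qedhere
\end{align*}
\end{proof}

\begin{thrm}
With probability at least $1-\gamma$, every $T$ satisfying~\eqref{eq:stop} has
\[
\gen(\bt(T))\le\Ot\Bigl(\frac{B_1\delta}{\sqrt M}\Bigr)+\frac1{\sqrt M}+\Ot\left(\frac n{K^3}\Bigl(\frac{\ln(M/B_1)}{\lambda_{\min}}\Bigr)^2\delta^2\right).
\]
\end{thrm}

\begin{proof}
Let $u=a\ln(M/B_1)/\lambda_{\min}$ and $E=\sup_x|f_{\bt(T)}(x)-y(x)|$. Since $\gen(\bt(T))\le E$, it suffices by~\eqref{eq:a} to show that
\[
E\le\frac{9B_1\varepsilon+1}{\sqrt M}+200u^2\varepsilon^2 .
\]
If $u\varepsilon>1/10$, this follows from $E\le2$. Suppose that $u\varepsilon\le1/10$. The bound on $T$ in Theorem~\ref{thm:main} says $a\eta T\le u$, so Lemma~\ref{lem:stay} and~\eqref{eq:a} give $E\le\varepsilon(1+2\sqrt u)$.

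If $u\ge M$, then $E\le3u\varepsilon/\sqrt u\le1/\sqrt M$. If $u<M$, then $M\lambda_{\min}\le\Tr K_{\bt(0)}\le a$ gives $\ln(M/B_1)\le u/M<1$. Thus $M<3B_1$ and $E\le3\varepsilon\sqrt M\le9B_1\varepsilon/\sqrt M$.
\end{proof}

\section*{Supplementary Note 2: Convergence}

The proof of Theorem 1 of~\cite{NK} uses the inequality $L_{\mathcal S}(\bt(t))\le L_{\mathcal S}(\bt(0))$. It holds, for example, when $\eta\le2/(3a)$, because $\|\nabla^2L_{\mathcal S}\|\le3a$. We state it as a hypothesis.

\begin{thrm}[Convergence]
With probability at least $1-\gamma$, every $t\ge1$ with $L_{\mathcal S}(\bt(t))\le L_{\mathcal S}(\bt(0))$ satisfies
\begin{equation}\label{eq:conv}
L_{\mathcal S}(\bt(t))\le(1-\eta\lambda_{\min})^{2t}\varepsilon^2+100a^2\eta^2t^2\varepsilon^3
\le\Ot\Bigl(\sum_j(1-\eta\lambda_j)^{2t}\delta^2+\frac n{K^3}\eta^2t^2\delta^3\Bigr).
\end{equation}
\end{thrm}

\begin{proof}
Put $z=a\eta t$ and $q=1-\eta\lambda_{\min}$. If $z^2\varepsilon>1/200$, the hypothesis gives $L_{\mathcal S}(\bt(t))\le\varepsilon^2/2\le100z^2\varepsilon^3$.

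Otherwise $z\varepsilon\le1/10$, since $\varepsilon\le2$. By Lemma~\ref{lem:stay}, the iterates up to time $t$ lie within $2\varepsilon\sqrt{\eta t}$ of $\bt(0)$. For $\tau<t$ we have $r_{\tau+1}=(I-\eta\bar J_\tau J_\tau^\top)r_\tau$, where $\bar J_\tau$ is the average of $J$ over the segment from $\bt(\tau)$ to $\bt(\tau+1)$. Moreover,
\[
\eta\|\bar J_\tau J_\tau^\top-J_0J_0^\top\|\le\zeta:=4\eta a^{3/2}\varepsilon\sqrt{\eta t},
\qquad (t\zeta)^2=16z^3\varepsilon^2<\tfrac1{100}.
\]
Therefore $\|r_t\|\le(q+\zeta)^t\varepsilon\le(q^t+2t\zeta)\varepsilon$, and
\[
L_{\mathcal S}(\bt(t))\le q^{2t}\varepsilon^2+64z^3\varepsilon^4\le q^{2t}\varepsilon^2+7z^2\varepsilon^3 .\qedhere
\]
\end{proof}

The hypothesis on the loss cannot be omitted. Take $n=m=2$ and $p=L=K=M=1$. Let $O$ be Pauli $Z$ on the first qubit, and let $U(\theta)=e^{-i\theta Y/2}$ act on that qubit. Write
\[
|\psi_b\rangle=\sqrt{(1+b)/2}\,|00\rangle+\sqrt{(1-b)/2}\,|11\rangle .
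\]
Let $H=-|\psi_{1/2+\delta}\rangle\langle\psi_{1/2+\delta}|$, with guiding state $|\psi_{1/2}\rangle$. Its trace distance from the ground state is $\delta/\sqrt3+\mathcal O(\delta^2)$, and $L_{\mathcal S}(\theta)=\frac12\bigl(\delta+\frac12(1-\cos\theta)\bigr)^2$.

Fix $\gamma$, take $\kappa=\delta\sqrt\gamma/2$ and $\eta=\delta^{-9/7}$, and write $\theta(0)=g\delta$ with $g\sim\mathcal N(0,\gamma/4)$. For each $g\ne0$, as $\delta\to0$ we have $0<\eta\lambda_{\max}\to0$, while~\eqref{eq:gd} gives
\[
\theta(1)\sim-\frac g2\,\delta^{5/7},\qquad\theta(2)\sim\frac g4\,\delta^{3/7},\qquad\theta(3)\to-\frac{g^3}{512}.
\]
So $L_{\mathcal S}(\theta(3))$ almost surely tends to a positive limit, whereas the right side of~\eqref{eq:conv} at $t=3$ is $\mathcal O(\delta^{3/7})$.

\end{document}
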